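# Conditional validity from one variance bound: a short proof for confidence intervals of conditional parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

When some attributes of a sample are held fixed, a confidence interval should keep its level given those attributes. Jin and Rothenhäusler (2021) proved that Wald intervals for conditional parameters have this property asymptotically, for general asymptotically linear estimators.

We give a short proof of their theorem. A first-order bound shows that the conditional characteristic function of the linearized error has vanishing variance. Consequently, the usual unconditional argument for coverage still applies after conditioning on any non-negligible event determined by the attributes. Choosing the event on which the conditional coverage is off target completes the proof.

The only central limit theorem used is the classical one for i.i.d. real random variables, and two moments suffice.

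## 1 Introduction

A coverage guarantee depends on which repetitions of a study one has in mind. An analyst who studies a given group of patients may wish to repeat the measurements while keeping the patients' ages and hospitals unchanged. Both the estimand and the coverage probability then refer to a conditional distribution.

This creates a technical obstacle. Given their attributes, the observations are no longer identically distributed, and the law of an estimator is a random measure. The standard response is to develop or invoke limit theory for such objects. In this paper, we show that the main theorem of Jin and Rothenhäusler (2021), hereafter JR, can be proved without that theory.

### 1.1 Conditional parameters and conditional coverage

Let $(D_1,Z_1),\dots,(D_n,Z_n)$ be i.i.d. copies of $(D,Z)$, where $D$ is an observation and $Z$ collects its attributes. Write $\mathbf Z=(Z_1,\dots,Z_n)$. For an estimating function $s$, the population parameter $\theta^0$ and the conditional parameter $\theta_n^{\rm cond}$ are the real numbers, assumed unique, satisfying

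$$
\mathbb E[s(D,\theta^0)]=0,\qquad \sum_{j=1}^n \mathbb E[s(D_j,\theta)\mid Z_j]\,\Big|_{\theta=\theta_n^{\rm cond}}=0 .
$$

For instance, $s(D,\theta)=D-\theta$ gives $\theta^0=\mathbb E[D]$ and $\theta_n^{\rm cond}=n^{-1}\sum_j\mathbb E[D_j\mid Z_j]$. An interval $\hat C_n$ is *asymptotically conditionally valid* at level $1-\alpha$ if

$$
\mathbb P(\theta_n^{\rm cond}\in\hat C_n\mid \mathbf Z)\xrightarrow{P}1-\alpha .
$$

### 1.2 Our contributions

**A short proof of conditional validity.** We prove Theorem 2.4 of JR, together with the accompanying normal approximation and $p$-value guarantee (their Proposition 2.3 and Theorem 2.7). The conclusions are unchanged, and their fourth-moment assumption is dropped. The argument has two steps.

1. The conditional characteristic function of the linearized error is a product of $n$ i.i.d. factors in the unit disc. Its variance is at most $n$ times the variance of one factor. Conditional centering makes the latter $o(1/n)$.
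2. Instead of conditioning on the value of $\mathbf Z$, we condition on an event determined by $\mathbf Z$. The result is a non-random probability measure, so the textbook theorems of Lévy and Slutsky apply as they stand.

**Further guarantees.** The same two steps give JR's family-wise error control and their limit theorem for transfer to a new sample.

### 1.3 Related work

**Conditional parameters.** Abadie et al. (2014) and Buja et al. (2019) study these estimands with marginal guarantees. The conditional guarantee is due to JR, and it reappears as Theorem 3.4 in the revision of their paper (Jin and Rothenhäusler, 2023). JR also start from the product formula for the conditional characteristic function. They expand each factor to second order, apply strong laws to the second, third and fourth conditional moments, and use a lemma on complex products. They then pass to conditional laws. Separate $\epsilon$-arguments remove the linearization error and the estimated variance.

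**Conditional central limit theorems.** General results include Dedecker and Merlevède (2002) and Bulinski (2016). The shortest standard route to JR's theorem fixes a regular conditional law and checks the Lyapunov or Lindeberg condition by a law of large numbers. The unequal distributions of the summands are then handled by the central limit theorem for triangular arrays. Ye and Yao (2026, Proposition IV.1) recently treated sums of the present form by the Lindeberg route. That route also needs only two moments, so we do not claim the weaker moment condition as new. Conditional versions of the usual convergence tools are developed by Niu et al. (2022) and Kojevnikov (2026).

**Second-moment arguments.** Proving convergence of a random law through its mean and variance is an idea of Hoeffding (1952), and it is the closest precedent for our first step. Modern statements are Dümbgen and Del Conte-Zerial (2013, Lemma 4.1) and Bücher and Kojadinovic (2019, Lemma 2.3). Diaconis and Freedman (1984) apply the idea to random characteristic functions.

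Hoeffding's method could be used here as well. One would construct a conditionally independent replicate of the summands and identify the joint limit of the two sums by a bivariate central limit theorem. Our inequality (A.1) replaces both the construction and the joint limit.

**Conditioning on events.** Rényi (1958) studied limit laws that persist under conditioning on a fixed event. Our second step uses this idea with events that change with $n$. Checking coverage on subsets of the sample space is also the idea behind relevant subsets (Buehler, 1959). Our contribution is the combination of this device with a first-order variance bound, which we have not seen used for this theorem.

### 1.4 Outline of the paper

- Section 2 states the main results and compares the available proofs.
- Section 3 gives applications to nested hypotheses and to transfer.
- Section 4 comments on the scope of the argument.
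- Appendix A contains the entire proof of the main theorem, and Appendix B proves the applications.

### 1.5 Notation

Throughout, $G$ is standard normal with distribution function $\Phi$. We fix $\alpha\in(0,1)$ and set $z=\Phi^{-1}(1-\alpha/2)$. For a complex random variable $X$, we write $\operatorname{Var}(X)=\mathbb E|X-\mathbb EX|^2=\mathbb E|X|^2-|\mathbb EX|^2$.

We use three classical facts (van der Vaart, 1998, Chapter 2).

- *Central limit theorem.* If $X_j$ are i.i.d. real variables with mean zero and variance $\sigma^2<\infty$, then $\mathbb E\exp(itn^{-1/2}\sum_{j\le n}X_j)\to e^{-t^2\sigma^2/2}$ for every real $t$.
- *Lévy's theorem.* If $\mathbb Ee^{itX_n}\to\mathbb Ee^{itX}$ for every real $t$, then $X_n\xrightarrow{d}X$.
- *Slutsky's lemma.* If $X_n\xrightarrow{d}X$ and $Y_n\xrightarrow{P}c$ for a constant $c$, then $g(X_n,Y_n)\xrightarrow{d}g(X,c)$ for continuous $g$.

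The last two are statements about laws, so the underlying probability measure may depend on $n$.

## 2 Conditional Inference

### 2.1 Conditionally valid intervals and tests

We work under the linear expansions assumed by JR.

**Assumption 2.1** (Asymptotic linearity). There is a function $\phi$ with $\mathbb E[\phi(D)]=0$ and $\mathbb E[\phi(D)^2]<\infty$ such that

$$
\sqrt n(\hat\theta_n-\theta^0)=\frac1{\sqrt n}\sum_{j=1}^n\phi(D_j)+o_P(1), \tag{2.1}
$$

$$
\sqrt n(\theta_n^{\rm cond}-\theta^0)=\frac1{\sqrt n}\sum_{j=1}^n\mathbb E[\phi(D_j)\mid Z_j]+o_P(1). \tag{2.2}
$$

Define

$$
\zeta_j=\phi(D_j)-\mathbb E[\phi(D_j)\mid Z_j],\qquad \sigma^2=\mathbb E[\zeta_1^2],\qquad S_n=\frac1{\sqrt n}\sum_{j=1}^n\zeta_j .
$$

Then $\mathbb E[\zeta_j\mid Z_j]=0$, and subtracting (2.2) from (2.1) gives

$$
U_n:=\sqrt n(\hat\theta_n-\theta_n^{\rm cond})=S_n+o_P(1). \tag{2.3}
$$

Call a sequence of events $(A_n)$ *admissible* if $A_n$ is measurable with respect to $(Z_1,\dots,Z_n)$ and $\inf_n\mathbb P(A_n)>0$. Our first result says that conditioning on such events leaves the limit unchanged. It is proved in Appendix A.1.

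**Proposition 2.2.** *Let Assumption 2.1 hold and let $(A_n)$ be admissible. Under the measures $\mathbb P(\cdot\mid A_n)$, we have $S_n\xrightarrow{d}\sigma G$, and every sequence that is $o_P(1)$ under $\mathbb P$ still tends to zero in probability.*

Appendix A.2 deduces the main theorem from this proposition.

**Theorem 2.3** (Asymptotic conditional validity; JR). *Let Assumption 2.1 hold with $\sigma>0$.*

*(i) For every $x\in\mathbb R$,*

$$
\mathbb P\big(\sqrt n(\hat\theta_n-\theta_n^{\rm cond})\le x\mid\mathbf Z\big)\xrightarrow{P}\Phi(x/\sigma).
$$

*(ii) For every estimator $\hat\sigma\xrightarrow{P}\sigma$,*

$$
\mathbb P\Big(\theta_n^{\rm cond}\in\big[\hat\theta_n-z\hat\sigma/\sqrt n,\ \hat\theta_n+z\hat\sigma/\sqrt n\big]\ \Big|\ \mathbf Z\Big)\xrightarrow{P}1-\alpha .
$$

*(iii) For such an estimator, let $p=2\{1-\Phi(\sqrt n|\hat\theta_n|/\hat\sigma)\}$, defined arbitrarily when $\hat\sigma\le0$. Then*

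$$
\mathbb P(\theta_n^{\rm cond}=0,\ p<\alpha\mid\mathbf Z)\le\alpha+o_P(1).
$$

**Remark 2.4** (Mode of convergence). JR's auxiliary lemma gives almost sure convergence for the conditional law of $S_n$. Our argument bypasses that lemma. Nothing is lost in the theorem, where almost sure convergence can fail.

To see this, let $D=(Y,Z)$, with $Y$ standard normal and independent of $Z\sim{\rm Unif}[0,1]$. Take $s(D,\theta)=Y-\theta$, $\hat\sigma=1$ and $\hat\theta_n=\bar Y_n+\mathbf 1\{Z_n\le1/n\}$. Assumption 2.1 holds. By the second Borel–Cantelli lemma, almost surely $Z_n\le1/n$ for infinitely many $n$. At those $n$ the conditional coverage is $\mathbb P(|G+\sqrt n|\le z)$, which tends to zero.

### 2.2 Comparison of proofs

Table 1 lists what each route from Section 1.3 needs in order to handle the conditioning.

| Route | Source of the Gaussian limit | Additional work |
|---|---|---|
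| JR | Second-order expansion of $n$ different conditional factors | Three strong laws, a product lemma, passage to random laws, two $\epsilon$-arguments |
| Lyapunov or Lindeberg | Central limit theorem for triangular arrays | Regular conditional laws, laws of large numbers, a conditional Slutsky step |
| Hoeffding's replicate | Bivariate i.i.d. central limit theorem | Regular conditional laws, construction of a replicate, its joint law with the sample, Hoeffding's lemma |
| This paper | Univariate i.i.d. central limit theorem | The bound (A.1) and the choice of an event in Lemma A.1 |

*Table 1: Ingredients of four routes to Theorem 2.3.*

## 3 Applications

We now recover Theorems 3.2 and 3.5 of JR, again with two moments. Both proofs are in Appendix B.

### 3.1 Nested conditioning sets

Let $Z^0,\dots,Z^K$ be increasing collections of attributes, with samples $\mathbf Z^0,\dots,\mathbf Z^K$. At level $k$, define $\theta_n^k$, $\sigma_k$, $\hat\sigma_k$ and $p_k$ as in Section 2. The random hypothesis $H^j:\theta_n^j=0$ is rejected when $\min_{l\le j}p_l\le\alpha$.

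**Corollary 3.1** (Conditional family-wise error). *Suppose that Assumption 2.1 holds and $\hat\sigma_k\xrightarrow{P}\sigma_k>0$ at every level. Then*

$$
\max_{0\le k\le K}\mathbb P\big(\text{some true }H^j\text{ with }j\ge k\text{ is rejected}\mid\mathbf Z^k\big)\le\alpha+o_P(1).
$$

### 3.2 Transfer to a new sample

Consider an independent sample of size $m$ from the same population, of which only the attributes $\mathbf Z^{\rm new}$ are observed. Let $\theta_m^{\rm new}$ be its conditional parameter, and put $\varphi(u)=\mathbb E[\phi(D)\mid Z=u]$.

Split the original indices into fixed folds $I_1,I_2$ whose sizes differ by at most one. Let $\hat\varphi_k$ estimate $\varphi$ from fold $I_k$. Write $M_1f$, $M_2f$ and $M_{\rm new}f$ for the averages of $f$ over the attributes in the two folds and in the new sample. JR's corrected estimator is

$$
\hat\theta^{\rm transfer}=\hat\theta_n-\tfrac12(M_1-M_{\rm new})\hat\varphi_2-\tfrac12(M_2-M_{\rm new})\hat\varphi_1 .
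$$

**Corollary 3.2** (Transfer). *Suppose that (2.1) holds with $\sigma>0$ and that $\theta_m^{\rm new}$ satisfies (2.2) on the new sample. Suppose also that $m\ge cn$ for a constant $c>0$ and that $\|\hat\varphi_k-\varphi\|_\infty\xrightarrow{P}0$ for $k=1,2$. Then, for every $x\in\mathbb R$,*

$$
\mathbb P\big(\sqrt n(\hat\theta^{\rm transfer}-\theta_m^{\rm new})\le x\mid\mathbf Z,\mathbf Z^{\rm new}\big)\xrightarrow{P}\Phi(x/\sigma).
$$

*The same limit holds given $\mathbf Z^{\rm new}$ alone.*

## 4 Discussion

The proof separates two reasons for conditional validity. The Gaussian shape and the variance $\sigma^2$ come from the ordinary central limit theorem. Their persistence under conditioning comes from the first-order identity $\mathbb E[\zeta_1\mid Z_1]=0$. This is why no conditional variance or higher conditional moment has to be examined.

Like JR's theorem, the argument relies on the attributes being sampled from a population. It does not cover arbitrary deterministic designs, for which triangular arrays remain the natural tool.

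## A Proofs of Results in Section 2

### A.1 The variance bound

*Proof of Proposition 2.2.* Fix $t\in\mathbb R$ and put $a_j=\mathbb E[e^{it\zeta_j/\sqrt n}\mid Z_j]$. For each $n$, these variables are i.i.d. with $|a_j|\le1$. Independence of the pairs $(\zeta_j,Z_j)$ gives

$$
\psi_n:=\mathbb E[e^{itS_n}\mid\mathbf Z]=a_1\cdots a_n .
$$

Since $u^n-v^n\le n(u-v)$ for $0\le v\le u\le1$,

$$
\operatorname{Var}(\psi_n)=\big(\mathbb E|a_1|^2\big)^n-\big(|\mathbb Ea_1|^2\big)^n\le n\operatorname{Var}(a_1)\le\mathbb E\big|\sqrt n\,(a_1-1)\big|^2 . \tag{A.1}
$$

The variables $\sqrt n(e^{it\zeta_1/\sqrt n}-1)$ are bounded in modulus by $|t\zeta_1|$ and converge pointwise to $it\zeta_1$, so they converge in $L^2$. Conditional expectation is a contraction on $L^2$. Hence $\sqrt n(a_1-1)\to it\,\mathbb E[\zeta_1\mid Z_1]=0$ in $L^2$, and (A.1) gives $\operatorname{Var}(\psi_n)\to0$.

As $A_n$ is determined by $\mathbf Z$, the tower property and the Cauchy–Schwarz inequality yield

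$$
\big|\mathbb E[e^{itS_n}\mid A_n]-\mathbb Ee^{itS_n}\big|=\big|\mathbb E[\psi_n-\mathbb E\psi_n\mid A_n]\big|\le\sqrt{\operatorname{Var}(\psi_n)/\mathbb P(A_n)}\longrightarrow0 .
$$

By the central limit theorem, $\mathbb Ee^{itS_n}\to e^{-t^2\sigma^2/2}$. Lévy's theorem now gives the first claim. The second follows from $\mathbb P(\cdot\mid A_n)\le\mathbb P(\cdot)/\mathbb P(A_n)$. $\square$

### A.2 From events to conditional coverage

**Lemma A.1.** *Let $B_n$ be events and $c$ a constant. If $\mathbb P(B_n\mid A_n)\to c$ for every admissible $(A_n)$, then $q_n:=\mathbb P(B_n\mid\mathbf Z)\xrightarrow{P}c$.*

*Proof.* Fix $\epsilon\in(0,1)$. Let $A_n=\{q_n>c+\epsilon\}$ when this event has probability at least $\epsilon$, and let $A_n$ be the whole sample space otherwise. This sequence is admissible. In the first case $\mathbb P(B_n\mid A_n)=\mathbb E[q_n\mid A_n]\ge c+\epsilon$, so that case occurs for only finitely many $n$. Thus $\mathbb P(q_n>c+\epsilon)<\epsilon$ for all large $n$. The event $\{q_n<c-\epsilon\}$ is treated in the same way. $\square$

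*Proof of Theorem 2.3.* Let $(A_n)$ be admissible. By (2.3), Proposition 2.2 and Slutsky's lemma, under $\mathbb P(\cdot\mid A_n)$ we have

$$
U_n\xrightarrow{d}\sigma G,\qquad |U_n|-z\hat\sigma\xrightarrow{d}\sigma(|G|-z).
$$

Neither limit has atoms, so

$$
\mathbb P(U_n\le x\mid A_n)\to\Phi(x/\sigma),\qquad \mathbb P(|U_n|\le z\hat\sigma\mid A_n)\to1-\alpha .
$$

Lemma A.1 gives (i) and (ii).

The event in (iii) is contained in $\{|U_n|>z\hat\sigma\}\cup\{\hat\sigma\le0\}$. The first of these has conditional probability $\alpha+o_P(1)$ by (ii). The second has conditional probability $o_P(1)$ by Markov's inequality, because $\mathbb P(\hat\sigma\le0)\to0$. $\square$

## B Proofs of Results in Section 3

### B.1 Nested conditioning sets

*Proof of Corollary 3.1.* There are finitely many levels, so we may fix $k$. By Markov's inequality, events of vanishing probability have conditional probability $o_P(1)$ and may be discarded. In particular, we may assume that every $\hat\sigma_l$ is positive.

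Call level $j$ *degenerate* if $\theta^0=0$ and $\mathbb E[\phi(D)\mid Z^j]=0$ almost surely. At any other level, (2.2) shows that either $\theta_n^j\xrightarrow{P}\theta^0\ne0$, or $\sqrt n\theta_n^j$ has a normal limit with positive variance. In both cases $\mathbb P(\theta_n^j=0)\to0$. It therefore suffices to control rejections at degenerate levels $j\ge k$.

If there are no such levels, we are done. Otherwise let $J$ be the largest. By the tower property, all levels $l\le J$ are degenerate. Hence $\sigma_l=\sigma_k$ for $l\le J$, and $\sqrt n\theta_n^k=o_P(1)$. A rejection at a degenerate level implies the event

$$
B_n=\Big\{\sqrt n|\hat\theta_n|\ge z\min_{l\le J}\hat\sigma_l\Big\}.
$$

Proposition 2.2 at level $k$ and Slutsky's lemma give $\mathbb P(B_n\mid A_n)\to\alpha$ for every sequence admissible at that level. By Lemma A.1, $\mathbb P(B_n\mid\mathbf Z^k)\xrightarrow{P}\alpha$. $\square$

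### B.2 Transfer to a new sample

*Proof of Corollary 3.2.* We follow JR's cross-fitting decomposition. Put $\delta_k=\hat\varphi_k-\varphi$ and fix $\epsilon,\eta>0$. Given fold $I_2$, on the event $\{\|\delta_2\|_\infty\le\eta\}$, the variable $(M_1-M_{\rm new})\delta_2$ has mean zero and variance at most $\eta^2(1/|I_1|+1/m)$. By Chebyshev's inequality,

$$
\mathbb P\big(\sqrt n\,|(M_1-M_{\rm new})\delta_2|>\epsilon\big)\le\mathbb P(\|\delta_2\|_\infty>\eta)+\frac{\eta^2}{\epsilon^2}\Big(\frac n{|I_1|}+\frac nm\Big).
$$

Letting $n\to\infty$ and then $\eta\to0$ shows that $(M_1-M_{\rm new})\delta_2=o_P(n^{-1/2})$. The same holds with the folds exchanged.

Since the fold sizes differ by at most one, $\tfrac12(M_1+M_2)\varphi=n^{-1}\sum_j\varphi(Z_j)+O_P(1/n)$. Therefore

$$
\hat\theta^{\rm transfer}=\hat\theta_n-\frac1n\sum_{j=1}^n\varphi(Z_j)+M_{\rm new}\varphi+o_P(n^{-1/2}).
$$

Because $m\ge cn$, we also have $\theta_m^{\rm new}=\theta^0+M_{\rm new}\varphi+o_P(n^{-1/2})$. Together with (2.1), these give

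$$
\sqrt n(\hat\theta^{\rm transfer}-\theta_m^{\rm new})=S_n+o_P(1).
$$

The new sample is independent of the original one, so $\mathbb E[e^{itS_n}\mid\mathbf Z,\mathbf Z^{\rm new}]=\psi_n$. Appendix A thus applies unchanged with $(\mathbf Z,\mathbf Z^{\rm new})$ in place of $\mathbf Z$, which proves the first claim.

Conditional probabilities are bounded, so the convergence also holds in $L^1$. Taking conditional expectations given $\mathbf Z^{\rm new}$ proves the second claim. $\square$
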